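# Shift-and-Invert for Changing Matrices: Dynamic Eigenvalues Are Equivalent to Dynamic Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of maintaining a prescribed eigenvalue of a symmetric $n\times n$ matrix, to accuracy $\epsilon$, while its entries change one at a time. The inverse and the determinant of such a matrix can be maintained with $O(n^{1.407})$ operations per update. For eigenvalues, the known algorithm with this exponent finds the largest one and pays a factor $\mathrm{poly}(1/\epsilon)$, and the known high-precision methods are polynomially slower. We close this gap by showing that high-precision dynamic eigenvalues and high-precision dynamic inversion are equivalent, up to a factor $n^{\beta}\,\mathrm{polylog}(n/\epsilon)$ for any constant $\beta>0$. In particular, any one eigenvalue can be maintained with $n^{1.407+\beta}\,\mathrm{polylog}(n/\epsilon)$ arithmetic operations per update, in the worst case, with no eigengap assumption and against an adaptive adversary. Every faster algorithm for the inverse improves this bound as well. The algorithm applies shift-and-invert through old copies of the matrix.

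## 1 Introduction

The spectral norm of a matrix, its smallest singular value and the algebraic connectivity of a graph are each a single eigenvalue $\lambda_j(A)$ of a symmetric matrix $A$. When the input changes locally, one would like to update this number rather than recompute it.

For the inverse and the determinant, fast updates were found by Sankowski [16] and improved by van den Brand, Nanongkai and Saranurak [6]. The latter list the largest eigenvalue among the dynamic problems whose complexity is poorly understood. They approximate it by simulating the power method, which costs a factor polynomial in $1/\epsilon$. This is a real restriction: the algebraic connectivity of a connected graph can be of order $n^{-2}$, so even a constant-factor estimate needs polynomially small $\epsilon$. In this work we ask whether an arbitrary eigenvalue can be maintained to high precision at the cost of the inverse, and we show that it can.

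Our starting point is the distributed PCA algorithm of Garber, Shamir and Srebro [10]. They use shift-and-invert to reduce an eigenvalue problem to a few linear systems in $zI-A$. They solve these systems with the help of a *surrogate* for $A$ whose shifted inverses are cheap, namely the covariance matrix of one machine. They also observe that the method needs only an eigengap and a surrogate that is close in norm. A dynamic algorithm has a natural surrogate too: an earlier copy of the matrix.

There are two difficulties. An earlier copy is close in rank and not in norm, and one update can move the eigenvalue by a constant. Also, changing the shift $z$ changes $n$ diagonal entries, so it costs $n$ updates of a dynamic inverse, whereas keeping all shifts available takes about $1/\epsilon$ inverses.

We resolve both as follows. During $k$ updates, $\lambda_j$ stays in a window that contains $O(k)$ eigenvalues of the old copy. Once these are deflated, the old resolvent is smooth in the window and can be interpolated from polylogarithmically many fixed shifts. (The deflated resolvent extends the pseudo-inverse $(\lambda_1I-A)^\dagger$ in the perturbation lemma of [10] from one eigenvalue to a window.) We write the resulting solver as a matrix formula in which a change of shift touches only about $k$ entries. A constant number of nested windows then brings $k$ from $n$ down to $1$.

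Several ingredients are borrowed. The conversion of a formula into one inverse is due to van den Brand [4]. Capturing an eigenspace by a rational filter is the idea of Sakurai and Sugiura [15] and Polizzi [13]. Separating near from far poles is the principle of the fast multipole method, used for eigenvalue updates by Gu and Eisenstat [11]. Counting eigenvalues by inertia [12], rebuilding in the background, and randomly shifted rounding [14] are standard. What is new is the nested formula with cheap shift changes, and the equivalence that follows from it.

## 2 Preliminaries

### 2.1 Notation and problem setting

Norms are Euclidean for vectors and spectral for matrices. For a real symmetric $A$ with $\|A\|\le1$, the eigenvalues are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and we set $\lambda_l=2$ for $l<1$ and $\lambda_l=-2$ for $l>n$. We write $R_A(z)=(zI-A)^{-1}$. The number of eigenvalues of $A$ above $x$ is $\nu_A(x)$, and the number of negative eigenvalues of a symmetric $S$ is $\mathrm{neg}(S)$.

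In the **eigenvalue problem** we are given $n\ge2$, an index $j$, parameters $\epsilon,p\in(0,1)$, a bound $T$ on the number of operations, and an initial matrix $A$. It is promised that $\|A\|\le1$ at all times.

- An *update* sets $A_{ab}=A_{ba}$ to a new value. The algorithm must then report $\lambda_j(A)$ to within $\epsilon$.
- An *eigenvector query* is allowed when $\lambda_j$ is at distance at least $\epsilon$ from the other eigenvalues. The answer must be within $\epsilon$ of a unit eigenvector for $\lambda_j$.

Operations may depend on earlier answers. With probability at least $1-p$, all answers must be correct. As in [6, 9, 16], we count arithmetic operations. Comparisons, square roots and uniform random reals also have unit cost.

Throughout, $h\ge1$ is a fixed integer, and constants may depend on it. Let $\kappa$ be the least power of two that exceeds both $nT/(\epsilon p)$ and a sufficiently large constant. The notation $\tilde O(\cdot)$ hides a factor $(\log\kappa)^{O(h)}$.

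An update adds $\alpha(e_ae_b^\top+e_be_a^\top)=y_+y_+^\top-y_-y_-^\top$, where $y_\pm=\frac\alpha2e_a\pm e_b$ and $|\alpha|\le2$. So if $A'$ is obtained from $A$ by $t$ updates, then
$$A'=A+ECE^\top,\qquad C=\mathrm{diag}(1,-1,\dots,1,-1),\tag{1}$$
where $E$ has $2t$ columns and $O(t)$ nonzero entries. We may pad $E$ with pairs of zero columns. Interlacing gives, for all integers $l$,
$$\lambda_{l+t}(A)\le\lambda_l(A')\le\lambda_{l-t}(A).\tag{2}$$
Finally, if $g$ is uniform in $[-1,1]^n$ and $y$ is a fixed unit vector, then
$$\Pr(|y^\top g|\le s)\le s\sqrt n.\tag{3}$$
To see this, condition on all coordinates of $g$ except one with $|y_l|\ge n^{-1/2}$.

#### 2.1.1 The benchmark: dynamic inversion

The **inverse problem** has parameters $m$ and $\mu\ge1\ge\xi>0$. A complex $m\times m$ matrix $M$, initially nonsingular, undergoes entry updates, and its entries always have modulus at most $\mu$. A query asks for an entry of $M^{-1}$. It must be answered to within $\xi$ if $\|M^{-1}\|\le\mu$ at that moment, and may be answered arbitrarily otherwise. An *inverse operation* is one update or one such query. A *column query* asks for all the entries of one column.

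**Theorem 1** ([6, Theorem 4.2 and Figure 1], [16]). *Let an $m\times m$ matrix over a field remain nonsingular under entry updates. After polynomial preprocessing, its inverse can be maintained exactly with $O(m^{1.407})$ field operations per update or entry query, or with $O(m^{1.529})$ per update or column query. Both bounds hold in the worst case.*

**Lemma 1.** *Any exact data structure of this kind solves the inverse problem with constant overhead.*

The proof is in the appendix.

### 2.2 Overview of main results and earlier algorithms

| Method | Eigenvalues | Operations per update |
|---|---|---|
| Updating a decomposition [9, 11] | all | $\tilde O(n^2)$ |
| Dynamic Frobenius form [5], generic matrices only | via the characteristic polynomial | $O(n^{1.58})$ |
| Power method through a dynamic inverse [6] | largest | $\tilde O(n^{1.407})\,\mathrm{poly}(1/\epsilon)$ |
| **Shift-and-invert through old copies (Corollary 1)** | any one | $\tilde O(n^{1.407+1/h})$ |

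*Table 1. Exponents of earlier work are as published. They decrease with better bounds for matrix multiplication.*

#### 2.2.1 Main results

**Eigenvalues are at least as hard as inversion.** One inverse operation can be simulated by $O(1)$ updates of the eigenvalue problem (Theorem 2).

**Eigenvalues are no harder than inversion.** One update of the eigenvalue problem can be simulated by $\tilde O(n^{1/h})$ inverse operations on matrices of order $\tilde O(n)$. An eigenvector query needs, in addition, one column query (Theorem 3).

#### 2.2.2 Earlier algorithms

**Maintaining a decomposition.** A full eigendecomposition can be updated with $\tilde O(n^2)$ operations by the methods of [11]. Frandsen and Sankowski [9] obtain this bound for generic matrices through normal forms. Recently, van den Brand, Karczmarz and Patel [5] maintained the Frobenius form of a generic matrix with $O(n^{1.58})$ operations per entry update. Their application is to distances, but the form determines the characteristic polynomial, so we include it in the comparison.

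**Dynamic power methods.** The bound of [6] is quoted here as summarized by Adil and Saranurak [1]. They give a much faster amortized algorithm for positive semidefinite matrices that only decrease. It assumes an oblivious adversary and is also polynomial in $1/\epsilon$.

**Conditional lower bounds.** The exponents in Theorem 1 were conjectured to be optimal in [6]. Some parameter ranges of the underlying conjectures have since been refuted [2], and new data structures continue to appear [17]. We therefore state both directions as reductions, which rely on no conjecture.

## 3 Eigenvalues Are at Least as Hard as Inversion

**Theorem 2.** *The inverse problem with parameters $(m,\mu,\xi)$ reduces to the eigenvalue problem with $n=4m+1$, $j=2m+1$ and $1/\epsilon=\mathrm{poly}(m\mu/\xi)$, using $O(1)$ updates per inverse operation.*

*Proof.* Let $N=\begin{pmatrix}\mathrm{Re}\,M&-\mathrm{Im}\,M\\ \mathrm{Im}\,M&\mathrm{Re}\,M\end{pmatrix}$. Its inverse encodes $M^{-1}$ in the same way and has the same norm, so it suffices to find entries of $N^{-1}$ to within $\xi/2$. Put $t=\xi/(16\mu^2)$ and
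$$B=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},\qquad \hat A=\begin{pmatrix}0&tv^\top\\tv&-B\end{pmatrix}.$$
We maintain $A=\hat A/(4m\mu)$, which has norm at most $1$. Between queries $v=0$. To query $(N^{-1})_{ab}$, set $v=(e_b,e_a)$, so that $v^\top B^{-1}v=2(N^{-1})_{ab}$.

Suppose $\|N^{-1}\|\le\mu$. Then $B$ has $2m$ eigenvalues of each sign, all of modulus at least $1/\mu$. By Weyl's inequality, $\lambda=\lambda_{2m+1}(\hat A)$ satisfies $|\lambda|\le\sqrt2\,t\le1/(2\mu)$. Thus $\lambda I+B$ is invertible, and its Schur complement in the singular matrix $\lambda I-\hat A$ vanishes:
$$\lambda=t^2v^\top(\lambda I+B)^{-1}v.$$
Hence $|\lambda/t^2-v^\top B^{-1}v|\le2\mu^2|\lambda|\,\|v\|^2\le\xi/2$. Accuracy $\epsilon=\xi t^2/(8m\mu)$ determines $\lambda/t^2$ to within $\xi/2$, which proves the claim. ∎

If $M$ is real and positive definite, the same argument works with $j=1$. Take $B=M$ and $v=e_a\pm e_b$, and subtract the two results.

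## 4 A Dynamic Algorithm Based on Shift-and-Invert

Set $\tau=\kappa^{-10}$ and $\eta=\kappa^{-12}$, and let $L$ be a power of two with $2\le L\le\kappa$. Below, $c$ stands for constants that depend only on $h$.

- A matrix is *bounded* if its norm is at most $\kappa^c$.
- We write $X\approx Y$ if $\|X-Y\|\le\kappa^c2^{-L}$.
- A shift is *safe* for $A$ if it is at distance at least $\kappa^{-15}$ from the spectrum of $A$.
- An event is *unlikely* if its probability is $O(\kappa^{-2})$.

We take $L=\Theta(\log\kappa)$, with a constant that is large compared with all the constants $c$. The relation $\approx$ is then preserved by sums of $\kappa^{O(1)}$ terms, by products of two bounded matrices, and by inversion when one side has a bounded inverse. These rules are only nested to constant depth. All instances of the inverse problem have $\mu=\kappa^c$ and $\xi=2^{-L}$.

### 4.1 Interpolating the resolvent in a window

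A *window* is an interval $W=[a,b]\subseteq[-2,2]$ whose endpoints $a<b$ are multiples of $\eta$. Call a closed dyadic interval $D\subseteq W$ *admissible* if $|D|\ge\eta$ and its concentric triple $3D$ lies in $[a-\eta,b+\eta]$. The maximal admissible intervals are the *cells* of $W$. They cover $W$, since every dyadic interval of length $\eta$ in $W$ is admissible.

If $D$ is a cell, the triple of its dyadic parent is not contained in $W$. So $D$ lies within $6|D|$ of an endpoint of $W$, and there are at most $12$ cells of each length. By repeating cells, we give every window a list of exactly $J=O(\log\kappa)$ cells.

Let $\mathcal R(W)$ be the union of the closed complex disks that have the cells as diameters. If $W'\subseteq W$, each cell of $W'$ is admissible for $W$ and so lies in a cell of $W$. Therefore
$$\mathcal R(W')\subseteq\mathcal R(W).\tag{4}$$

A cell with midpoint $o$ and radius $r$ has $L$ *poles* $\sigma=o+r\zeta$, where $\zeta^L=-1$, with weights $w_\sigma=r\zeta/L$. The poles lie in $\mathcal R(W)$. They satisfy $|\mathrm{Im}\,\sigma|\ge r\sin(\pi/L)\ge\eta/L$, so they are safe for every real symmetric matrix. Sums over $\sigma$ range over all $JL$ poles of the window.

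For $z\in\mathcal R(W)$, choose one listed cell whose disk contains $z$. For its poles set
$$\ell_\sigma(z)=\frac1L\sum_{s=0}^{L-1}\Big(\frac{z-o}{r\zeta}\Big)^s,$$
and set $\ell_\sigma(z)=0$ for all other poles. These are the Lagrange polynomials of the chosen cell, and $|\ell_\sigma(z)|\le1$.

**Lemma 2.** *Let $f(x)=\sum_\sigma w_\sigma/(\sigma-x)$. Then $1/2\le f\le J$ on $W$. For real $x\notin(a-\eta,b+\eta)$ and $z\in\mathcal R(W)$,*
$$0\le f(x)\le J3^{-L},\qquad \Big|\frac1{z-x}-\sum_\sigma\frac{\ell_\sigma(z)}{\sigma-x}\Big|\le\frac{2\cdot3^{-L}}\eta.$$

*Proof.* For a cell, let $Q(x)=1+((x-o)/r)^L$. By partial fractions, the cell contributes $1/Q(x)$ to $f(x)$. For real $x$ this lies in $(0,1]$. It is at least $1/2$ on the cell and at most $3^{-L}$ outside the interior of its triple. This proves the bounds on $f$.

For the chosen cell, $(1-Q(z)/Q(x))/(z-x)$ is a polynomial in $z$ of degree $L-1$ that equals $1/(\sigma-x)$ at each pole. It is therefore the interpolant, and the error is $Q(z)/(Q(x)(z-x))$. Now use $|Q(z)|\le2$, $Q(x)\ge3^L$ and $|z-x|\ge2r\ge\eta$. ∎

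### 4.2 Solving shifted systems through old copies

For $0\le i\le h$ let
$$\Delta_i=2^{(h-i)\lceil(\log_2n)/h\rceil},\qquad k_i=8\Delta_i.$$
Then $n\le\Delta_0=O(n)$, $\Delta_h=1$ and $2\le\Delta_{i-1}/\Delta_i\le2n^{1/h}$.

A *snapshot of level $i$* refers to the value $A$ of the matrix at some time. It is either settled or active. A *settled* snapshot stores a number that is within $(4h+8)\tau$ of $\lambda_l(A)$ whenever $|l-j|\le4\Delta_i$. An *active* snapshot stores a window $W=[a,b]$ and the counts $\nu_A(a),\nu_A(b)$, and satisfies:

- **(S1)** $a$ and $b$ are at distance at least $\eta$ from the spectrum of $A$.
- **(S2)** The number $q=\nu_A(a)-\nu_A(b)$ of eigenvalues in $W$ is at most $k_i$.
- **(S3)** $\lambda_l(A)\in[a-4i\tau,\,b+4i\tau]$ whenever $|l-j|\le4\Delta_i$.

Snapshots of level $0$ are active, with $W=[-2,2]$. A snapshot of level $i\ge1$ has a *parent* of level $i-1$ that is fewer than $2\Delta_{i-1}$ updates older. The parent of an active snapshot is active, and its window contains that of the child.

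At the start we draw one $n\times k_0$ matrix $\Omega$ with independent entries uniform in $[-1,1]$. Let $\Omega^{(k)}$ denote its first $k$ columns and $g$ its first column. For an active snapshot, let $U$ hold orthonormal eigenvectors for the $q$ eigenvalues in $W$, so that $AU=U\Lambda$ with $\Lambda$ diagonal. The algorithm never computes $U$.

Every snapshot of level $0$ is called *sound*. An active snapshot of higher level is sound if its parent is sound and $\|(U^\top\Omega^{(q)})^{-1}\|\le\kappa^5$, a condition that is vacuous when $q=0$.

A *formula* is a tree whose leaves are matrices and whose other nodes are signed sums, products of two factors, or inversions. A repeated subexpression is copied, and transposes are pushed down to the leaves. A formula is *tame* if all its inversions are defined and the value of every node is bounded.

Fix an active snapshot of level $i$. Write $A_l$, $W_l$ and $q_l$ for the data of its ancestor of level $l$, where $l=i$ means the snapshot itself. Write $A_l=A_{l-1}+E_lCE_l^\top$ as in (1), with $k_{l-1}$ columns in $E_l$. Let $P_l$ be the $k_l\times k_l$ diagonal projection onto the first $q_l$ coordinates.

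We define formulas in a shift $z$, a matrix $X$ with at most $k_i$ columns, and an update matrix $E$ with $k_i$ columns. At level $0$,
$$H_0(z)=zI-A_0,\qquad\Phi_0(z,X)=H_0(z)^{-1}X.$$
At every level, later updates are taken into account by the Woodbury identity:
$$\begin{aligned}
K_i(z,E)&=C-E^\top\Phi_i(z,E),\\
\Phi_i^+(z,X;E)&=\Phi_i(z,X)+\Phi_i(z,E)\,K_i(z,E)^{-1}E^\top\Phi_i(z,X).
\end{aligned}$$
For $i\ge1$, with $\sigma$ ranging over the poles of $W_i$,
$$\begin{aligned}
V_i&=\sum_\sigma\Phi_{i-1}^+(\sigma,\Omega^{(k_i)};E_i)\,[w_\sigma P_i],\\
H_i(z)&=V_i^\top V_i\,[zI]-V_i^\top A_iV_i+[I-P_i],\\
\Psi_i(z,X)&=V_i\,H_i(z)^{-1}V_i^\top X,\\
\Phi_i(z,X)&=\Psi_i(z,X)+\sum_\sigma\Big(\Phi_{i-1}^+(\sigma,X;E_i)-\Psi_i(\sigma,X)\Big)[\ell_\sigma(z)I].
\end{aligned}$$
Each expression in square brackets is a single diagonal leaf. Scalars multiply on the right, which is the thin side, so these leaves have order at most $k_i$. The term $\Psi_i$ handles the eigenvalues inside the window, and the last sum interpolates the rest of the resolvent.

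**Lemma 3.** *Consider a sound snapshot of level $i$ with matrix $A$ and window $W=[a,b]$. Let $X$ be bounded, let $A'=A+ECE^\top$ be as in (1), and let $z\in\mathcal R(W)$ be safe for $A$.*

1. *$\Phi_i(z,X)$ is tame, and $\Phi_i(z,X)\approx R_A(z)X$.*
2. *If $z$ is also safe for $A'$, then $\Phi_i^+(z,X;E)$ is tame, and $\Phi_i^+(z,X;E)\approx R_{A'}(z)X$.*
3. *If moreover $z$ is real, then $H_i(z)\approx\bar H$ and $K_i(z,E)\approx\bar K$, where $\bar H,\bar K$ are bounded real symmetric matrices with bounded inverses, and*
$$\nu_{A'}(z)=\nu_A(b)+\mathrm{neg}(\bar H)+\mathrm{neg}(\bar K)-k_i/2.\tag{5}$$

*Proof.* We first show that part 1 implies part 2 at the same level. By part 1, $K_i(z,E)\approx\bar K:=C-E^\top R_A(z)E$. The resolvent identity gives
$$\bar K^{-1}=C+CE^\top R_{A'}(z)EC,$$
which is bounded. So the formula is tame, and its value is
$$\approx\big(R_A(z)+R_A(z)E\bar K^{-1}E^\top R_A(z)\big)X=R_{A'}(z)X.$$

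We prove part 1 by induction on $i$. It is immediate for $i=0$, where we put $\bar H=zI-A$. Let $i\ge1$. By (4), part 2 for the parent applies at every pole of $W$. Hence $\Phi^+_{i-1}(\sigma,Y;E_i)$ is tame and $\approx R_A(\sigma)Y$, both for $Y=X$ and for $Y=\Omega^{(k_i)}$. In particular, $V_i\approx f(A)\Omega^{(k_i)}P_i$.

By (S1) and Lemma 2, $f(A)\approx Uf(\Lambda)U^\top$. Thus
$$V_i\approx(UB\;\;\,0),\qquad B=f(\Lambda)U^\top\Omega^{(q)}.$$
Both $B$ and $B^{-1}$ are bounded, by Lemma 2 and soundness. It follows that
$$H_i(z)\approx\bar H:=\begin{pmatrix}B^\top(zI-\Lambda)B&0\\0&I\end{pmatrix},$$
and $\bar H^{-1}$ is bounded because $z$ is safe. So $\Psi_i(z,X)$ is tame and
$$\Psi_i(z,X)\approx U(zI-\Lambda)^{-1}U^\top X=UU^\top R_A(z)X.$$
The same holds with a pole $\sigma$ in place of $z$. The sum in the definition of $\Phi_i$ is therefore
$$\approx\sum_\sigma\ell_\sigma(z)(I-UU^\top)R_A(\sigma)X\approx(I-UU^\top)R_A(z)X,$$
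where the last step applies Lemma 2 to each eigenvalue outside $W$. Adding the two pieces proves part 1.

For part 3, it remains to prove (5). Sylvester's law of inertia gives $\nu_A(z)=\nu_A(b)+\mathrm{neg}(\bar H)$. Next, compute the inertia of $\begin{pmatrix}zI-A&E\\E^\top&C\end{pmatrix}$ through each of its two Schur complements. This gives
$$\nu_A(z)+\mathrm{neg}(\bar K)=\mathrm{neg}(C)+\nu_{A'}(z),$$
and $\mathrm{neg}(C)=k_i/2$. ∎

#### 4.2.1 Evaluating the formulas

The formulas are never multiplied out. We access them through three *probes* at each level,
$$(H_i(z)+\Gamma)^{-1},\qquad(K_i(z,E)+\Gamma)^{-1},\qquad\Phi_i^+(z,g;E),$$
where $\Gamma$ is a diagonal leaf. The shape of a probe does not depend on the snapshot. Each level adds a constant to the depth and multiplies the number of nodes by $O((JL)^2)$. So a probe has constant depth and $\tilde O(1)$ nodes, each of dimensions $O(n)$.

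The next lemma is the construction of [4], together with a norm bound. We prove it in the appendix.

**Lemma 4.** *For each probe there is a square matrix $M$ of order $\tilde O(n)$ in which every leaf appears once as a block, and whose other entries are fixed elements of $\{0,\pm1\}$. If all inversions in the probe are defined, then $M$ is nonsingular and the value of the probe is a fixed block of $M^{-1}$. If the probe is tame, then $M^{-1}$ is bounded.*

We keep $M$ in an instance of the inverse problem. The cost of changing a probe is governed by one fact: *the shift is not passed down the recursion*. For $l\ge1$, the formula $\Phi_l(z,\cdot)$ calls level $l-1$ only at the poles of $W_l$, whatever $z$ is. Up to transposition, the leaves of a level-$i$ probe are therefore of three kinds.

- *Constant leaves* are $C$ and blocks of $\Omega$.
- *Leaves owned by the snapshot of level $l\le i$* are the copies of $A_l$ and, for $l\ge1$, the matrices $E_l$, $w_\sigma P_l$, $I-P_l$, $\sigma I$ and $\ell_{\sigma'}(\sigma)I$. Here $\sigma$ is a pole of $W_l$ and $\sigma'$ is a pole of $W_{l-1}$. Apart from $A_l$, each has $O(k_{l-1})$ nonzero entries.
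- *Free leaves* are $E$, $\Gamma$, $zI$ and $\ell_\sigma(z)I$. Each has $O(k_i)$ nonzero entries.

Setting all free leaves thus takes $\tilde O(k_i)$ inverse operations. The probe need not be tame while this is in progress, since no query is made then. We say that a snapshot is *loaded* in an instance if the leaves owned by it and by its ancestors have their correct values.

### 4.3 Counting eigenvalues and choosing the next window

Fix a sound snapshot of level $i$, with matrix $A$ and window $W=[a,b]$, that is loaded in the instances for its probes. Let $A'$ be the matrix fewer than $2\Delta_i$ updates later. A *count at $x\in W$* draws $x'$ uniformly from $W\cap[x-\eta,x+\eta]$ and returns $\nu_{A'}(x')$.

**Lemma 5.** *Barring an unlikely event, a count can be computed exactly with $\tilde O(k_i)$ inverse operations.*

*Proof.* The point $x'$ is unsafe for $A$ or $A'$ with probability at most $4n\kappa^{-15}/\eta\le4\kappa^{-2}$. Suppose it is safe for both, and set $z=x'$ and $E$ in the probes. By (5), it suffices to find $\mathrm{neg}(S)$ for $S=\bar H$ and for $S=\bar K$.

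Let $S$ have order $k\le k_i$, and let $\rho=\kappa^c$ bound $\|S\|$ and $\|S^{-1}\|$. Draw $\theta$ uniformly from $[0,1/(2\rho)]$, and put
$$\Gamma_t=\theta I+2\rho\sum_{l>t}e_le_l^\top,\qquad S_t=S+\Gamma_t\qquad(0\le t\le k).$$
Then $S_0$ is positive definite and $\mathrm{neg}(S_k)=\mathrm{neg}(S)$. The probability that some $S_t$ has an eigenvalue of modulus below $\kappa^{-4}/\rho$ is at most $4k(k+1)\kappa^{-4}$, so this is unlikely. Otherwise all the $S_t^{-1}$ are bounded. The probe with $\Gamma=\Gamma_t$ is then tame, and its value is $\approx S_t^{-1}$.

Since $S_t=S_{t-1}-2\rho\,e_te_t^\top$, step $t$ increases the number of negative eigenvalues by $0$ or $1$. It increases it exactly when
$$\pi_t=\frac{\det S_t}{\det S_{t-1}}=1-2\rho\,(S_{t-1}^{-1})_{tt}$$
is negative. Also $1/\pi_t=1+2\rho\,(S_t^{-1})_{tt}$ is bounded, so one approximate query determines the sign of $\pi_t$. After $\Gamma_0$ is written, each step takes one query and one update. ∎

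Let $\mathrm{clip}(x)$ denote the point of $W$ nearest to $x$.

**Lemma 6.** *With $O(\log\kappa)$ counts one can do each of the following.*

1. *Given an integer $l$, find a multiple of $\eta$ in $W$ that is within $\tau$ of $\mathrm{clip}(\lambda_l(A'))$.*
2. *If $i<h$, construct a snapshot of $A'$ of level $i+1$ whose parent is the given snapshot.*

*Proof.* For part 1, bisect $W$ at multiples of $\eta$. Keep the right part if the count is at least $l$, and the left part otherwise. The point $\mathrm{clip}(\lambda_l(A'))$ always stays within $\eta$ of the current interval. Stop when the interval has length $\eta$, and return an endpoint.

For part 2 we first show how to find a gap in the spectrum. Take a subinterval of $W$ of length $\tau$ whose endpoints are multiples of $\eta$. Define the *drop* of an interval as the count at its left end minus the count at its right end, reusing counts already made. Halve the interval $\log_2\kappa$ times, each time keeping a half with the smaller drop. Drops are additive, so the final drop is an integer that is at most $n/\kappa<1$.

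The final interval has length $\kappa\eta\ge8\eta$, and $\nu_{A'}$ is nonincreasing. So the drop is zero, and no eigenvalue lies between the two points sampled at its ends. Its midpoint is a multiple of $\eta$ at distance at least $\eta$ from the spectrum of $A'$, and we know $\nu_{A'}$ there.

Now put $d=4\Delta_{i+1}\le2\Delta_i$. By (2) and (S3),
$$|\lambda_l(A')-\mathrm{clip}(\lambda_l(A'))|\le4i\tau\qquad\text{whenever }|l-j|\le d.\tag{6}$$
Apply part 1 with $l=j+d$ and with $l=j-d$, obtaining $x_-$ and $x_+$. All the eigenvalues in (6) lie in
$$[\,x_--(4i+1)\tau,\ x_++(4i+1)\tau\,].\tag{7}$$
If $x_+-x_-\le7\tau$, return a settled snapshot with the number $x_-$.

Otherwise use the gap search to find $a'\in[x_-+2\tau,\,x_-+3\tau]$ and $b'\in[x_+-3\tau,\,x_+-2\tau]$. Then $W'=[a',b']\subseteq W$ is a window satisfying (S1), and (S3) follows from (7). For (S2), note that $\mathrm{clip}(\lambda_{j+d}(A'))\le x_-+\tau<a'\le b$, which forces $\lambda_{j+d}(A')<a'$. In the same way, $\lambda_{j-d}(A')>b'$. So $W'$ contains fewer than $2d=k_{i+1}$ eigenvalues. ∎

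By (2), a child of a settled snapshot can be declared settled with the same number.

### 4.4 Combining the pieces

**Theorem 3.** *For every fixed $h\ge1$, the eigenvalue problem can be solved using $O(1)$ instances of the inverse problem, each of order $\tilde O(n)$ and with $\log(\mu/\xi)=O(\log\kappa)$. In the worst case:*

- *an update takes $\tilde O(n^{1/h})$ inverse operations and $\tilde O(n^{1/h})$ other operations;*
- *an eigenvector query takes $\tilde O(1)$ inverse operations, one column query and $\tilde O(n)$ other operations.*

*Preprocessing consists of initializing the instances and performing $O(n)$ updates.*

*Proof.* **Schedule.** For every multiple $t$ of $\Delta_i$, we take a level-$i$ snapshot of the matrix at time $t$ and build it during updates $t+1,\dots,t+\Delta_i$. For $i\ge1$, its parent is the snapshot of time $\Delta_{i-1}(\lfloor t/\Delta_{i-1}\rfloor-1)$. That snapshot is complete by time $t$ and is fewer than $2\Delta_{i-1}$ updates older. Answers at time $t$ use the level-$h$ snapshot of time $t-1$.

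A child of a level-$i$ snapshot of time $t$ is complete by time $t+2\Delta_i$. Hence that snapshot is no longer needed, even as an ancestor, after time
$$t+2(\Delta_i+\dots+\Delta_h)<t+4\Delta_i.$$
We give each level four *slots*, which its snapshots use cyclically. For each level-$i$ probe and each choice of slots at levels $0,\dots,i$, we keep one instance. This makes $O(4^h)$ instances.

To build a snapshot, we first apply Lemma 6 to its parent, if it has an active parent. We then write the leaves it owns into all instances that name its slot. A settled snapshot writes only its copies of $A$. Every active snapshot that is complete and still needed is thus loaded in the instances named by its own slot and those of its ancestors. No other snapshot is written into those instances during this period, and only one computation at a time uses their free leaves.

Initially we set all copies of $A$ to the input matrix and all shifts to $2$. We set all of $E$, $E_l$, $P_l$, $\Gamma$ and the Lagrange leaves to zero. Then $H_0=2I-A$, $H_l=I$ for $l\ge1$, and $K_l=C$, so every instance starts nonsingular. Preprocessing runs the schedule from time $-4\Delta_0$ with updates that change nothing, and skips snapshots that have no parent.

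**Cost.** The copies of $A$ in a level-$i$ slot change in $\tilde O(\Delta_i)$ entries from one use of the slot to the next. For $i\ge1$, the other owned leaves take $\tilde O(k_{i-1})$ inverse operations, and so do the counts, by Lemmas 5 and 6. Spread over $\Delta_i$ updates, this is $\tilde O(n^{1/h})$ per update. The remaining work is of the same order. The counts for an answer take $\tilde O(k_h)=\tilde O(1)$ inverse operations.

**Answers.** Suppose for now that all active snapshots are sound and that no unlikely event occurs. Let $A'$ be the current matrix. If the level-$h$ snapshot is settled, we use its number. Otherwise we apply Lemma 6(1) with $l=j$. By (2) and the definition of a snapshot, the result $x$ is within $O(\tau)$ of $\lambda_j(A')$.

At an eigenvector query the snapshot is active. Indeed, if it were settled, (2) would put $\lambda_{j\pm1}(A')$ within $O(\tau)<\epsilon$ of $\lambda_j(A')$. Draw $x'$ near $x$ as in a count; it is unlikely to be unsafe. One column query to the third probe then gives a vector $\approx R_{A'}(x')g$.

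Let $v$ be the unit eigenvector, and assume $|v^\top g|\ge\kappa^{-3}$. The component of $R_{A'}(x')g$ along $v$ has length at least $\kappa^{-3}/O(\tau)$. The orthogonal component has length at most $2\sqrt n/\epsilon\le2\kappa$. So the normalized real part of the answer is within $O(\kappa^{-6})$ of $\pm v$.

Before reporting, we remove the dependence on $\Omega$. We fix the sign of the vector by its inner product with a reference vector, as in [10], using a fresh $g'$ uniform in $[-1,1]^n$. We then round every output number down to the grid $\kappa^{-2}(\mathbb Z+\theta')$, with a fresh $\theta'$ uniform in $[0,1]$. The error stays below $\epsilon$.

By (3), $|v^\top g'|<\kappa^{-3}$ is unlikely. It is also unlikely that $\lambda_j(A')$ or a coordinate of $\pm v$ is within $O(\kappa^{-6})$ of the grid. Outside these events, the output equals the result of applying the same steps to the exact $\lambda_j(A')$ and $v$.

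**Probability of failure.** Consider an *ideal run* with the same adversary and the same random numbers, in which all counts are exact and the outputs are formed from the exact eigenpair. Its updates and windows do not depend on $\Omega$. So neither do its eigenvector matrices $U$ or its vectors $v$.

By (3), $|v^\top g|<\kappa^{-3}$ is unlikely. Also by (3), a given column of $U^\top\Omega^{(q)}$ is within $\kappa^{-4}$ of the span of the other columns with probability at most $\sqrt n\,\kappa^{-4}$. It is unlikely that this happens for any of the $q\le n$ columns. The norms of the rows of the inverse are the reciprocals of these distances, so otherwise $\|(U^\top\Omega^{(q)})^{-1}\|\le\sqrt q\,\kappa^4\le\kappa^5$, as soundness requires.

In total we have excluded $O((T+n)\log\kappa)=O(p\kappa\log\kappa)$ unlikely events of the ideal run. Their total probability is at most $p$. If none occurs, then by induction over the steps the real run has the same counts and outputs as the ideal run. ∎

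Theorem 3, Lemma 1 and Theorem 1 give explicit bounds.

**Corollary 1.** *Suppose that an exact dynamic inverse supports entry updates and entry queries with $O(m^u)$ operations in the worst case. Then $\lambda_j$ can be maintained with $\tilde O(n^{u+1/h})$ operations per update. In particular, $\tilde O(n^{1.407+1/h})$ operations suffice. With eigenvector queries, $\tilde O(n^{1.529+1/h})$ operations per update or query suffice.*

The same bounds hold for any one singular value of a square matrix $N$ with $\|N\|\le1$, by passing to $\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$. They also hold for a $(1\pm\epsilon)$-approximation of the algebraic connectivity of an unweighted graph under edge insertions and deletions. An edge change is three updates of the Laplacian divided by $2n$, and the algebraic connectivity is either $0$ or at least $n^{-2}$ [8].

**Remark.** Any improvement to the exponent of dynamic inversion carries over; for example, [7] works with the value $1.405$. The exponent of the logarithm grows with $h$, so the result is asymptotic. The corollary counts arithmetic operations, and we do not claim a bound on bit complexity. Stable versions of the inverse data structures are studied in [3].

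## A Proof Deferred from Section 2

### A.1 Proof of Lemma 1

Let $\xi'=\xi/(2m\mu^2)$. We run the exact data structure on a nonsingular matrix $\tilde M$ whose entries are within $\xi'$ of those of $M$. Initially $\tilde M=M$.

Adding $\alpha$ to entry $(a,b)$ multiplies $\det\tilde M$ by $1+\alpha(\tilde M^{-1})_{ba}$. So at most one new value of that entry makes $\tilde M$ singular, and one query identifies it. If this value is requested, we write it plus $\xi'$.

At all times $\|\tilde M-M\|\le m\xi'\le1/(2\mu)$. Hence $\|M^{-1}\|\le\mu$ implies $\|\tilde M^{-1}-M^{-1}\|\le2\mu^2m\xi'=\xi$. ∎

## B Proof Deferred from Section 4

### B.1 Proof of Lemma 4

For each node $v$, with value $F_v$, introduce unknown vectors $x_v$ and $y_v$, meant to satisfy $y_v=F_vx_v$. Impose the following equations.

| Node $v$ | Equations |
|---|---|
| leaf | $F_vx_v-y_v=0$ |
| $F_v=\sum_u\pm F_u$ | $x_u=x_v$ for each child $u$, and $y_v=\sum_u\pm y_u$ |
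| $F_v=F_uF_w$ | $x_w=x_v$, $\ x_u=y_w$, $\ y_v=y_u$ |
| $F_v=F_u^{-1}$ | $y_u=x_v$, $\ y_v=x_u$ |

Add one equation prescribing $x_{\mathrm{root}}$, and let $M$ be the coefficient matrix. Each node contributes as many scalar equations as there are coordinates in $y_v$ and in the vectors $x_u$ of its children. So $M$ is square, and it has the stated order and form.

Assume that all inversions are defined, and give the equations an arbitrary right-hand side $r$. We claim that for each value of $x_v$, the equations in the subtree of $v$ have exactly one solution. This solution is linear in $(x_v,r)$, and $y_v=F_vx_v+G_vr$ for some matrix $G_v$. If the probe is tame, the solution map is bounded.

We use induction from the leaves, where the claim is immediate. At a sum or a product, the equations determine the inputs of the children one after another, and the claim follows by substitution. At an inversion, the first equation reads
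$$F_ux_u+G_ur=x_v+r',$$
where $r'$ is a block of $r$. Its unique solution is $x_u=F_v(x_v+r'-G_ur)$, and the second equation then gives $y_v$. In the tame case each step forms sums and products of bounded matrices, and the depth is constant. This proves the claim.

At the root, the claim shows that $M$ is nonsingular, and that $M^{-1}$ is bounded if the probe is tame. Taking $r=0$ shows that $F_{\mathrm{root}}$ is the block of $M^{-1}$ that maps the prescribed $x_{\mathrm{root}}$ to $y_{\mathrm{root}}$. ∎
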